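# The Price of an Unknown Adjoint in a Centralized Multi-Agent Networked System

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mediator in the subgradient-splitting method applies the adjoints of the agents' ability operators, so it must know the agents' inner products. We ask how many rounds of communication are needed when these inner products are private, although within $\eta\le 1/2$ of the standard one. We treat zero costs, where the task is to find a point of $\mathbb R^n$ with residual at most $\varepsilon$. Fix $n$ and $\eta$. For metric projections, $O(\log(1/\varepsilon))$ rounds suffice. For firmly nonexpansive operators on an agent's space of fixed dimension greater than $n$, the optimal number is $\varepsilon^{-n/2}$ up to logarithmic factors. For cutters on spaces of unrestricted finite dimension it has order $\varepsilon^{-n}$, which is attained by restarting the subgradient-splitting method from a grid. With known adjoints, $O(\log(1/\varepsilon))$ rounds suffice in all three cases.

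## 1 Introduction

In the centralized multi-agent networked model of Nimana and Petrot [10], a mediator works in a space $\mathcal H$ and agent $i$ works in its own Hilbert space $\mathcal H_i$. The agent has a linear ability operator $A_i:\mathcal H\to\mathcal H_i$, a cutter $S_i$ and a convex cost. The mediator has a cutter $T$. It announces $x_k$, receives estimates $z_{k,i}$, and computes
$$x_{k+1}=T\Big(x_k+\gamma_k\sum_{i=1}^m A_i^*(z_{k,i}-A_ix_k)\Big).\tag{1.1}$$
When the costs vanish, $z_{k,i}=S_iA_ix_k$, and (1.1) is a method for the split common fixed point problem [2].

An attraction of this model is that the mediator needs no information on the agents' utilities. But $A_i^*$ depends on the inner product of $\mathcal H_i$, which expresses what agent $i$ regards as a small concession. This leads to our question.

*Can the mediator do its work if the agents keep their inner products private?*

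Each inner product is one fixed matrix, so one might expect the mediator to learn it along the way. We show that this is impossible in general, and that the resulting cost distinguishes projections, firmly nonexpansive operators and cutters (Theorem 3.13). We consider zero costs, for the reason given in Remark 2.2. We count rounds of communication and place no limit on computation.

We recall the notions that we use. An operator $S$ on a Hilbert space, with $\operatorname{Fix}(S)\neq\emptyset$, is a *cutter* if
$$\langle z-Sz,\,z-w\rangle\ge\|z-Sz\|^2\qquad\text{for all } z \text{ and all } w\in\operatorname{Fix}(S).$$
In finite dimension, it satisfies the *demiclosed principle* if $z_k\to z$ and $z_k-Sz_k\to0$ imply $z=Sz$. It is *firmly nonexpansive* if $R=I-S$ satisfies $\langle Rz-Rw,z-w\rangle\ge\|Rz-Rw\|^2$ for all $z,w$. Among operators with fixed points, we have the increasing classes
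$$\mathrm{proj}\subset\mathrm{prox}\subset\mathrm{fne}\subset\mathrm{cut}.$$
They consist of metric projections onto closed convex sets, proximity operators of proper lower semicontinuous convex functions, firmly nonexpansive operators, and cutters satisfying the demiclosed principle.

We write $u\cdot w$ and $|u|$ for the standard inner product and norm, $\mathbb B(x,\rho)$ for a closed Euclidean ball, and $\|B\|$ for the spectral norm. The letter $C$ denotes absolute constants. By comparison of volumes, the unit ball of $\mathbb R^n$ has a $\delta$-net with at most $(1+2/\delta)^n$ points. It also contains at least $(2\delta)^{-n}$ points at mutual distances at least $2\delta$.

## 2 Problem Formulation

As in [10], a product space reduces the network to a single operator. We return to the network in Section 4.

**Assumption 2.1** *Let $0<\eta\le1/2$ and $0<\varepsilon\le1/2$. Suppose that*

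*(I) $\mathbb R^d$ carries the inner product $\langle u,w\rangle_M=u\cdot Mw$, where $M$ is symmetric and $\|M-I\|\le\eta$;*

*(II) $S:\mathbb R^d\to\mathbb R^d$ belongs to the class $\mathrm{cut}$ for this inner product;*

*(III) $A\in\mathbb R^{d\times n}$ has $\|A\|\le1$, and $Aq\in\operatorname{Fix}(S)$ for some $q\in\mathbb B(0,1)$.*

The adjoint of $A$ is $A^*=A^{\mathsf T}M$. The mediator knows $A$, $\eta$, $\varepsilon$ and the class of $S$, but not $M$, $S$ or $q$. In one *round* it announces any $x\in\mathbb R^n$ and receives $SAx$ exactly. Equivalently, it receives the residual
$$r(x):=Ax-SAx.$$
Its task is to output a point with $|r(x)|\le\varepsilon$. We have $\frac12|u|^2\le\|u\|_M^2\le\frac32|u|^2$, and the cutter inequality gives
$$\langle r(x),A(x-q)\rangle_M\ge\|r(x)\|_M^2\ge\tfrac12|r(x)|^2.\tag{2.1}$$

For a class $\mathcal C$, let $N_{\mathcal C}(n,d)$ be the least $N$ with the following property. For every $A$ with at most $d$ rows, some possibly randomized protocol uses at most $N$ rounds and succeeds with probability at least $1/2$ on each instance with $S\in\mathcal C$. We write $d=\infty$ when all finite dimensions are allowed. All our upper bounds are achieved by deterministic protocols.

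**Remark 2.2** (i) Suppose that $M$ is known and $|r(x)|>\varepsilon$. By (2.1), the half-space $\{y:A^*r(x)\cdot(y-x)\le0\}$ contains $\mathbb B(q,\varepsilon/3)$. The ellipsoid method therefore succeeds in $O(n^2\log(1/\varepsilon))$ rounds for every cutter.

(ii) If $A$ is surjective, the mediator can take $x_1=0$ and solve $Ax_{k+1}=SAx_k$. Then $\sum_k\|r(x_k)\|_M^2\le3/2$, so $1+3/\varepsilon^2$ rounds suffice without knowledge of $M$. Theorem 4.2 shows that one additional constraint destroys this escape.

(iii) With nonzero costs, the messages of [10] need not determine the solution at all. Take two unconstrained agents on $\mathbb R$, with costs $\frac12(x-1)^2$ and $\frac c2(x+1)^2$ and inner products $uw$ and $c\,uw$. Their subgradients are $x-1$ and $x+1$ for every $c$, whereas the solution is $(1-c)/(1+c)$.

## 3 Complexity Results

We begin with the upper bounds. Their common tool is the shallow-cut ellipsoid step.

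**Proposition 3.1** [6, Section 3.3] *Let $E\subset\mathbb R^D$ be an ellipsoid. Let $K$ be a closed convex set that does not contain the concentric copy of $E$ shrunk by the factor $1/(2D)$. Then $E\cap K$ lies in an ellipsoid of volume at most $e^{-1/(8(D+1))}\operatorname{vol}E$.*

Indeed, the standard update has volume ratio $\big(\frac{D^2-1/4}{D^2-1}\big)^{(D-1)/2}\frac{D+1/2}{D+1}$ for $D\ge2$, and $3/4$ for $D=1$. If we start from a ball of radius $\rho_1$ and always retain a ball of radius $\rho_0$, there are at most $8D(D+1)\log(\rho_1/\rho_0)$ updates.

For cutters we use (1.1), with $A^{\mathsf T}$ in place of the unknown adjoint.

**Algorithm 3.2 (Restarted Splitting Method)** *Put $\delta=\varepsilon/(4\eta)$, and choose a $\delta$-net of $\mathbb B(0,1)$ with at most $(1+2/\delta)^n$ points.*

***Step 1:*** *From an unused point $x_1$ of the net, run $\lfloor\eta^{-2}\rfloor+1$ rounds of*
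$$x_{k+1}=x_k-\tfrac14A^{\mathsf T}r(x_k).$$

***Step 2:*** *Stop if a residual of norm at most $\varepsilon$ has occurred. Otherwise return to Step 1.*

**Lemma 3.3** *Algorithm 3.2 succeeds within $(1+\eta^{-2})(1+8\eta/\varepsilon)^n$ rounds. If $\varepsilon\ge4\eta$, one run from $x_1=0$ succeeds within $1+16/\varepsilon^2$ rounds.*

*Proof.* Suppose that $|x_k-q|\le\delta$ and that $r=r(x_k)$ has $|r|>\varepsilon$. By (2.1),
$$A^{\mathsf T}r\cdot(x_k-q)\ge\tfrac12|r|^2-\eta\delta|r|\ge\tfrac14|r|^2.$$
Hence $|x_{k+1}-q|^2\le|x_k-q|^2-|r|^2/16$. A run that starts within $\delta$ of $q$ stays there until it succeeds, and it has at most $16|x_1-q|^2/\varepsilon^2\le\eta^{-2}$ unsuccessful rounds. If $\varepsilon\ge4\eta$, then $\delta\ge1$ and we may take $x_1=0$. ∎

For a projection, the length of the residual approximates a convex function. This allows a derivative-free localization argument in the style of [9].

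**Lemma 3.4** *We have $N_{\rm proj}(n,\infty)\le(Cn)^{3n}\log(1/\varepsilon)$.*

*Proof.* The function $h(x)=\|r(x)\|_M$ is the $M$-distance from $Ax$ to a convex set, so it is convex. Also $h/2\le|r|\le2h$ and $h(x)\le2|x-q|$. Put $s=1/(4n)$, $\zeta=1/(25n)$ and $B_0=\mathbb B(q,\zeta\varepsilon/4)$. We maintain an ellipsoid $E\supset B_0$, starting from $\mathbb B(0,2)$.

In each phase, use affine coordinates in which $E$ is the unit ball. Query the vertices of $\Pi=\operatorname{conv}\{\pm se_i\}$ and a $(\zeta s/\sqrt n)$-net of $E$. Let $z$ be a vertex of $\Pi$ with the largest residual, and put $\mu=|r(z)|$. We may assume $\mu>\varepsilon$. Then $h\le2\mu$ on $\Pi$ and $h\le\zeta\mu$ on $B_0$.

For $y\in B_0$, the set $(1-\zeta)y+\zeta\Pi$ contains a net point $y'$. This point satisfies $|y'-y|\le2\zeta$ and $|r(y')|\le6\zeta\mu$. Let $H$ be the convex hull of the net points with $|r|\le6\zeta\mu$. On $H$ we have $h\le12\zeta\mu<\mu/2\le h(z)$, so $z\notin H$.

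The mediator can thus find a unit vector $w$ with $w\cdot y'\le w\cdot z\le s$ for all $y'\in H$. It follows that $w\cdot y\le s+2\zeta<1/(2n)$ on $B_0$, and Proposition 3.1 applies. There are $O(n^2\log(2n/\varepsilon))$ phases, each with at most $2n+(1+200n^{5/2})^n$ rounds. ∎

Next let $S$ be firmly nonexpansive, and put $B_*=MA$. Then $\|B_*\|\le3/2$, and
$$B_*(x-y)\cdot(r(x)-r(y))\ge\tfrac12|r(x)-r(y)|^2,\qquad |r(x)-r(y)|\le2|x-y|.\tag{3.1}$$
The first inequality is linear in $B_*$, so a guess for $B_*$ can be tested against the replies. For a finite set $X$ of queried points, let
$$\mathcal K(X)=\Big\{B\in\mathbb R^{d\times n}:\ \|B\|\le2,\ \ B(x-y)\cdot(r(x)-r(y))\ge-\tfrac\varepsilon2|x-y|^2\ \text{ for all }x,y\in X\Big\}.$$
This set is closed and convex. It contains the Frobenius ball of radius $\varepsilon$ about $B_*$, by (3.1) and the inequality $\frac12b^2-\varepsilon ab\ge-\frac12\varepsilon^2a^2$.

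We need to solve equations whose monotonicity is only conjectured. The following is a conditional form of the ellipsoid method for contractions [13].

**Lemma 3.5** *Let $\Lambda\ge1$ and $0<\rho\le1$. There is a procedure that evaluates a map $\Psi:\mathbb R^n\to\mathbb R^n$ at $O(n^2\log(2\Lambda/\rho))$ points, starting at $0$, and has the following property. Suppose that $|\Psi(0)|\le\Lambda$ and that all evaluated points $x,y$ satisfy*
$$(\Psi(x)-\Psi(y))\cdot(x-y)\ge\tfrac12|x-y|^2,\qquad|\Psi(x)-\Psi(y)|\le\Lambda|x-y|.$$
*Then $|\Psi(x)|\le\rho$ at some evaluated point.*

*Proof.* Start from $\mathbb B(0,5\Lambda)$. Evaluate $\Psi$ at the current center $x_j$, and stop if $|\Psi(x_j)|\le\rho$. Otherwise cut by $\{y:\Psi(x_j)\cdot(y-x_j)\le0\}$. Abandon the search after more than $8n(n+1)\log(20\Lambda^3/\rho)$ cuts.

Put $\gamma=1/(2\Lambda^2)$. Under the hypotheses, $I-\gamma\Psi$ has Lipschitz constant at most $\sqrt{1-\gamma/2}\le1-\gamma/4$ on the evaluated points. By Kirszbraun's theorem, it extends from these points to $\mathbb R^n$ with the same constant. The fixed point $x^*$ of the extension satisfies $|x^*|\le4|\Psi(0)|\le4\Lambda$. Moreover, $|x_j-\gamma\Psi(x_j)-x^*|\le|x_j-x^*|$ gives
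$$\Psi(x_j)\cdot(x_j-x^*)\ge\tfrac\gamma2|\Psi(x_j)|^2.$$
If the procedure never succeeded, $\mathbb B(x^*,\gamma\rho/2)$ would survive every cut. This contradicts Proposition 3.1. ∎

The next algorithm samples the resolvents of the guessed operator on a net. This is in the spirit of Minty's parametrization of monotone graphs [8] and Dudley's approximation of convex sets [5].

**Algorithm 3.6** *Put*
$$D=nd,\qquad\theta=\frac1{2D+1},\qquad\rho=\frac{\sqrt{\theta\varepsilon}}{16},\qquad k_0=\lceil\log_2(45n/\varepsilon)\rceil,\qquad\lambda_k=\frac{2^{-k}}\varepsilon.$$
*Let $U$ be a $\rho$-net of $\mathbb B(0,2)$ with at most $(1+4/\rho)^n$ points. Let $\mathcal E\subset\mathbb R^{d\times n}$ be the Frobenius ball of radius $2\sqrt n$ about $0$.*

***Step 1:*** *Let $\hat B$ be the center of $\mathcal E$. Query the points $\pm2\sqrt n\,e_i$. For each $u\in U$ and $0\le k\le k_0$, apply the procedure of Lemma 3.5, with $\Lambda=5/\varepsilon$, to*
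$$\Psi(x)=x+\lambda_k\hat B^{\mathsf T}r(x)-u.$$
*Let $X$ be the set of all points queried in this step.*

***Step 2:*** *Stop if $|r(x)|\le\varepsilon$ for some $x\in X$. Otherwise replace $\mathcal E$ by the ellipsoid that Proposition 3.1 gives for $\mathcal E\cap\mathcal K(X)$, and return to Step 1.*

**Lemma 3.7** *If $S$ is firmly nonexpansive, Algorithm 3.6 is well defined and succeeds within $Cn^4d^2(Cnd/\varepsilon)^{n/2}\log^3(nd/\varepsilon)$ rounds.*

*Proof.* The ellipsoid $\mathcal E$ always contains the Frobenius ball of radius $\varepsilon$ about $B_*$. Suppose that $\mathcal K(X)$ contains the concentric copy of $\mathcal E$ shrunk by $1/(2D)$. We show that the algorithm then stops, so that Proposition 3.1 applies whenever it does not.

Since $\hat B\in\mathcal K(X)$ and $\lambda_k\le1/\varepsilon$, the hypotheses of Lemma 3.5 hold in every call. Thus, for each $k$ and each $u\in\mathbb B(0,2)$,
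$$|x+\lambda_k\hat B^{\mathsf T}r(x)-u|\le2\rho\quad\text{for some }x\in X.\tag{3.2}$$

By central symmetry, $B'=\hat B-(B_*-\hat B)/(2D)$ also belongs to $\mathcal K(X)$. We have
$$\hat B=(1-\theta)B'+\theta B_*.$$
So the guess contains a fixed fraction of the true operator, and the remainder is almost monotone on $X$. Precisely, the map
$$G(x)=(1-\theta)\big(B'^{\mathsf T}r(x)+\tfrac\varepsilon2(x-q)\big)$$
is monotone on $X$. It satisfies $|G(x)|\le5|x-q|$, because $r(q)=0$.

There is a vector $p$ such that
$$(G(x)-p)\cdot(x-q)\ge0\qquad(x\in X).\tag{3.3}$$
To see this, let $(\omega_x)$ be any probability vector on $X$ with mean $q$. Then
$$\sum_x\omega_xG(x)\cdot(x-q)=\tfrac12\sum_{x,y}\omega_x\omega_y(G(x)-G(y))\cdot(x-y)\ge0,$$
and Farkas' lemma gives (3.3). At the points $\pm2\sqrt n\,e_i$, inequality (3.3) yields $p\cdot(x-q)\le45n$. Their convex hull contains $\mathbb B(q,1)$, so $|p|\le45n$. In particular, $\lambda_{k_0}|p|\le1$.

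Now suppose that $\lambda=\lambda_k$ satisfies $\lambda|p|\le1$. By (3.2) with $u=q+\lambda p$, there is $x\in X$ such that
$$f:=x-q+\lambda(\hat B^{\mathsf T}r(x)-p)\quad\text{has}\quad|f|\le2\rho.$$
Substitute $\hat B^{\mathsf T}r(x)=G(x)-(1-\theta)\frac\varepsilon2(x-q)+\theta B_*^{\mathsf T}r(x)$, and take the inner product with $x-q$. By (2.1), (3.3) and $\lambda\varepsilon\le1$,
$$\tfrac12|x-q|^2+\tfrac12\lambda\theta|r(x)|^2\le2\rho|x-q|.$$
It follows that $|x-q|\le4\rho$ and
$$|r(x)|^2\le\frac{4\rho^2}{\lambda\theta}=\frac\varepsilon{64\lambda}\le\frac1{64\lambda^2}.$$
Consequently,
$$\lambda|p|\le|f|+|x-q|+2\lambda|r(x)|\le6\rho+\tfrac14\le\tfrac12.$$
We may therefore repeat the argument with $\lambda_{k-1}=2\lambda$. On reaching $k=0$, we obtain $x\in X$ with $|r(x)|\le\varepsilon/8$, as claimed.

Step 1 is executed $O(D^2\log(D/\varepsilon))$ times. Each execution uses $O(|U|\,n^2\log^2(D/\varepsilon))$ rounds, and $|U|\le(CD/\varepsilon)^{n/2}$. ∎

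We turn to the lower bounds. They rest on a standard indistinguishability argument.

**Lemma 3.8** *Let $Z_1,\dots,Z_K\subset\mathbb R^n$ be disjoint, and let $r_0:\mathbb R^n\to\mathbb R^d$ satisfy $|r_0|>\varepsilon$ everywhere. Suppose that there are $K$ instances in $\mathcal C$ with a common $A$, of which the $j$-th has $r=r_0$ outside $Z_j$. Then $N_{\mathcal C}(n,d)\ge K/2-1$.*

*Proof.* Fix the random choices of an $N$-round protocol, and run it against $r_0$. Its queries and its output meet at most $N+1$ of the sets $Z_j$. On each remaining instance the run is identical, and the output fails. The success probability, averaged over $j$, is thus at most $(N+1)/K$. ∎

The first construction has only one extra dimension, and its inner product has only $n$ unknown parameters.

**Lemma 3.9** *We have $N_{\rm prox}(n,n+1)\ge\frac12\big(\frac\eta{16\varepsilon}\big)^{n/2}-1$.*

*Proof.* Put $a=2\varepsilon$ and $\delta=2\sqrt{\varepsilon/\eta}$. For $q\in\mathbb B(0,1)$, define
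$$Ax=(x,0),\qquad r_0(x)=a(\eta x,1),\qquad M=M_q=\begin{pmatrix}I&-\eta q\\-\eta q^{\mathsf T}&1\end{pmatrix}.$$
Then $\|M-I\|\le\eta$, and
$$Mr_0(x)=a\big(\eta(x-q),\,1-\eta^2q\cdot x\big),\qquad\|r_0(x)\|_M^2\le a^2(1+\eta^2|x-q|^2).\tag{3.4}$$
Thus the true adjoint turns the reply $r_0(x)$, which does not depend on $q$, into a multiple of $x-q$.

Let $Y=\{x:|x-q|\ge\delta\}\cup\{q\}$. Put $r_q=0$, and $r_x=r_0(x)$ for the other $x\in Y$. We claim that
$$\|r_x-r_y\|_M^2\le a\eta|x-y|^2\qquad(x,y\in Y).$$
If $x,y\ne q$, the left side equals $a^2\eta^2|x-y|^2$, and $a\eta\le1/2$. If $y=q\ne x$, use (3.4), $a\eta\le1/2$ and $|x-q|^2\ge2a/\eta$.

Put $\Phi_x=\frac{a\eta}2|x-q|^2$. Since $A^{\mathsf T}Mr_y=a\eta(y-q)$ on $Y$, the claim gives
$$\Phi_x-\Phi_y-\langle r_y,A(x-y)\rangle_M=\tfrac{a\eta}2|x-y|^2\ge\tfrac12\|r_x-r_y\|_M^2.\tag{3.5}$$
This is the smooth convex interpolation condition of [14], and we carry out the interpolation explicitly. With $s_y=Ay-r_y$, let
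$$\varphi(z)=\sup_{y\in Y}\big\{\Phi_y-\tfrac12\|r_y\|_M^2+\langle r_y,z-s_y\rangle_M\big\}.$$
Inequality (3.5) says exactly that the supremum at $z=s_x$ is attained by $y=x$. Hence $\varphi$ is proper, lower semicontinuous and convex, and $r_x$ is a subgradient of $\varphi$ at $s_x$ for $\langle\cdot,\cdot\rangle_M$.

The proximity operator $S$ of $\varphi$ therefore satisfies $SAx=s_x$ on $Y$. It fixes $Aq$, and its residual equals $r_0$ outside the open ball of radius $\delta$ about $q$. Apply Lemma 3.8 to at least $(2\delta)^{-n}$ disjoint balls of this kind. ∎

General cutters permit smaller hiding places.

**Lemma 3.10** *Let $Z_1,\dots,Z_K\subset\mathbb R^n$ be disjoint, with $q_j\in Z_j\cap\mathbb B(0,1)$. Suppose that a map $v:\mathbb R^n\to\mathbb R^k$ with $|v|=1$ and matrices $B_j\in\mathbb R^{k\times n}$ with $\|B_j\|\le1$ satisfy*
$$v(x)\cdot B_j(x-q_j)\ge2\varepsilon/\eta\qquad(x\notin Z_j).\tag{3.6}$$
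*Then $N_{\rm cut}(n,n+k)\ge K/2-1$.*

*Proof.* Put
$$Ax=(x,0),\qquad r_0(x)=(0,2\varepsilon v(x)),\qquad M_j=\begin{pmatrix}I&\eta B_j^{\mathsf T}\\\eta B_j&I\end{pmatrix}.$$
Define $S_j(Ax)=Ax-r_0(x)$ for $x\notin Z_j$, and $S_jz=Aq_j$ at all other points $z$. Then $\operatorname{Fix}(S_j)=\{Aq_j\}$. At points of the first kind, (3.6) gives
$$\langle r_0(x),A(x-q_j)\rangle_{M_j}\ge4\varepsilon^2=\|r_0(x)\|_{M_j}^2.$$
At points of the second kind, the cutter inequality is an equality. If $z_l-S_jz_l\to0$, then $z_l$ is eventually of the second kind, so $z_l\to Aq_j$. Thus the demiclosed principle holds, and Lemma 3.8 applies. ∎

We first verify (3.6) by means of Fourier features, as in [11].

**Lemma 3.11** *We have $N_{\rm cut}(n,\infty)\ge\frac12\big(\frac\eta{12\varepsilon}\big)^n-1$.*

*Proof.* Put $\delta=6\varepsilon/\eta$. Choose $K\ge(2\delta)^{-n}$ disjoint open balls $Z_j$ of radius $\delta$, with centers $q_j\in\mathbb B(0,1)$.

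Let $\xi$ be a standard Gaussian vector in $\mathbb R^n$, and let $\sigma$ be the absolute value of an independent standard Gaussian variable. Let $W$ be the real Hilbert space of complex square-integrable random variables, with inner product $\operatorname{Re}\mathbb E f\bar g$. Define
$$\tilde v(x)=e^{i\sigma\xi\cdot x/\delta},\qquad B_jh=i(\xi\cdot h)\,e^{i\sigma\xi\cdot q_j/\delta}.$$
Each $\tilde v(x)$ is a unit vector, and each $B_j$ is an isometry. With $u=(x-q_j)/\delta$,
$$\begin{aligned}\langle\tilde v(x),B_j(x-q_j)\rangle_W&=\delta\,\mathbb E\big[(\xi\cdot u)\sin(\sigma\xi\cdot u)\big]\\&=\delta|u|^2\,\mathbb E\big[\sigma e^{-\sigma^2|u|^2/2}\big]=\delta\sqrt{\frac2\pi}\,\frac{|u|^2}{1+|u|^2}.\end{aligned}$$
For $|u|\ge1$, this exceeds $\delta/3=2\varepsilon/\eta$.

Finally, project $\tilde v(x)$ onto the finite-dimensional span of the ranges of the $B_j$, and append one coordinate to restore unit length. The inner products above do not change, so Lemma 3.10 applies. ∎

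In Lemma 3.11 the agent's dimension grows as $\varepsilon\to0$. To compare cutters with firmly nonexpansive operators, we need a fixed dimension. We achieve this by reusing the same coordinates at every scale and cancelling the interference with an area term. The device is suggested by vertical curves in the Heisenberg group [1].

**Lemma 3.12** *For every integer $L\ge2$, with $\nu_L=\log L/\log(100L)$,*
$$N_{\rm cut}\big(n,n(L+3)\big)\ge\frac1{2L^n}\Big(\frac\eta{8n\sqrt L\,\varepsilon}\Big)^{n\nu_L}-1.$$

*Proof.* Put $Q=\eta/(8n\sqrt L\,\varepsilon)$. The bound is trivial if $Q<100L$. Otherwise, let $J\ge1$ be the largest integer with $(100L)^J\le Q$.

Let $b_l=(\operatorname{sgn}(l'-l))_{l'=1}^L\in\mathbb R^L$. For a word $t\in\{1,\dots,L\}^J$, put
$$\alpha(t)=\sum_i10^{-i}e_{t_i},\qquad\beta(t)=\sum_j10^{-j}b_{t_j},\qquad z(t)=\sum_{j<i}10^{-i-j}\operatorname{sgn}(t_i-t_j).$$
Define vectors in $\mathbb R^{L+2}$ by
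$$\mathbf a(t)=(\alpha(t),z(t),1),\qquad\mathbf b(s)=\big(\beta(s),-1,z(s)-\alpha(s)\cdot\beta(s)\big).$$
Summing geometric series gives $1\le|\mathbf a(t)|\le2$ and $|\mathbf b(s)|\le\sqrt L$. Expansion gives $\mathbf a(t)\cdot\mathbf b(s)=\sum_{i,j}10^{-i-j}T_{ij}$, where
$$T_{ij}=\begin{cases}\operatorname{sgn}(t_i-s_j)-\operatorname{sgn}(s_i-s_j),&i\le j,\\ \operatorname{sgn}(t_i-s_j)-\operatorname{sgn}(t_i-t_j),&i>j.\end{cases}$$

This sum vanishes if $t=s$. Suppose instead that $t$ and $s$ first differ in position $h$. Then $T_{ij}=0$ whenever $\min(i,j)<h$. Also $T_{hh}=\operatorname{sgn}(t_h-s_h)$, and always $|T_{ij}|\le2$. Since $2((10/9)^2-1)<1/2$, we obtain
$$\operatorname{sgn}(t_h-s_h)\ \mathbf a(t)\cdot\mathbf b(s)\ge\tfrac12\,100^{-J}.\tag{3.7}$$

Divide $[-n^{-1/2},n^{-1/2}]$ into $L^J$ intervals of length $\ell=2n^{-1/2}L^{-J}$, and extend the two extreme intervals to infinity. Label the intervals from left to right by the words in lexicographic order. Write $[y]$ for the label of the interval containing $y\in\mathbb R$.

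The $n$-fold products of these intervals form $K=L^{nJ}$ disjoint cells. To each cell attach the center $q$ of the corresponding unextended cube, so that $|q|\le1$. Let $v(x)$ be the normalization of $(\mathbf a([x_i]))_{i=1}^n$, and put
$$B_qy=L^{-1/2}\big(y_i\,\mathbf b([q_i])\big)_{i=1}^n,\qquad\text{so that }\|B_q\|\le1.$$

By (3.7), every term $(x_i-q_i)\,\mathbf a([x_i])\cdot\mathbf b([q_i])$ is nonnegative. If $x$ lies outside the cell of $q$, one of these terms is at least $100^{-J}\ell/4$. Hence
$$v(x)\cdot B_q(x-q)\ge\frac1{4n\sqrt L\,(100L)^J}\ge\frac{2\varepsilon}\eta.$$
The maximality of $J$ gives $K\ge L^{-n}Q^{n\nu_L}$, and Lemma 3.10 finishes the proof. ∎

We can now state the main theorem.

**Theorem 3.13** *Under Assumption 2.1, the following statements hold.*

*(i) For metric projections, $N_{\rm proj}(n,\infty)\le(Cn)^{3n}\log(1/\varepsilon)$.*

*(ii) For every finite $d\ge n+1$,*
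$$\frac12\Big(\frac\eta{16\varepsilon}\Big)^{n/2}-1\le N_{\rm prox}(n,d)\le N_{\rm fne}(n,d)\le Cn^4d^2\Big(\frac{Cnd}\varepsilon\Big)^{n/2}\log^3\frac{nd}\varepsilon.$$

*(iii) For cutters in unrestricted finite dimension,*
$$\frac12\Big(\frac\eta{12\varepsilon}\Big)^n-1\le N_{\rm cut}(n,\infty)\le(1+\eta^{-2})\Big(1+\frac{8\eta}\varepsilon\Big)^n.$$
*If $\varepsilon\ge4\eta$, then also $N_{\rm cut}(n,\infty)\le1+16/\varepsilon^2$.*

*(iv) For fixed $n$, $\eta$, an integer $L\ge2$ and $d\ge n(L+3)$,*
$$\liminf_{\varepsilon\to0}\frac{\log N_{\rm cut}(n,d)}{\log(1/\varepsilon)}\ge\frac{n\log L}{\log(100L)}.$$

*Proof.* Part (i) is Lemma 3.4. Part (ii) follows from Lemmas 3.7 and 3.9, part (iii) from Lemmas 3.3 and 3.11, and part (iv) from Lemma 3.12. ∎

Two consequences deserve mention. First, there is a threshold at $\varepsilon\asymp\eta$. For $\varepsilon\ge4\eta$, the splitting method with the wrong adjoint succeeds in a number of rounds independent of the dimension. For $\varepsilon\le\eta/64$, every protocol needs at least $2^{n-1}-1$ rounds, already for proximity operators on $\mathbb R^{n+1}$.

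Second, the exponent in (iv) exceeds $n/2$ when $L>100$, and it tends to $n$ as $L\to\infty$. Thus the three classes are separated in each fixed dimension $d\ge104n$.

## 4 Implication for centralized multi-agent networked system

Consider $m$ agents with zero costs. Agent $i$ has a known matrix $A_i\in\mathbb R^{d_i\times n}$ and a private symmetric matrix $M_i$ with $\|M_i-I\|\le\eta\le1/2$. Its operator $S_i$ belongs to a class $\mathcal C$ for $\langle\cdot,\cdot\rangle_{M_i}$. The mediator's operator $T$ belongs to $\mathcal C$ for the standard inner product. In each round, all agents answer the same announcement.

**Theorem 4.1** *Suppose that the system has a solution in $\mathbb B(0,R)$, where $R$ is known. Put $\kappa=(1+\sum_i\|A_i\|^2)^{1/2}$ and $d=n+\sum_id_i$. For $0<\varepsilon\le\kappa R/2$, the mediator can find $x$ with*
$$|x-Tx|^2+\sum_{i=1}^m|A_ix-S_iA_ix|^2\le\varepsilon^2$$
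*within the upper bound of Theorem 3.13 for $\mathcal C$, with $\varepsilon$ replaced by $\varepsilon/(\kappa R)$. The lower bounds of Theorem 3.13 hold already for $m=1$, $R=1$ and $T=I$, with $d_1$ as the agent's dimension.*

*Proof.* Put $\mathbf Ax=(x,A_1x,\dots,A_mx)$, $\mathbf S=T\times S_1\times\dots\times S_m$ and $M=\operatorname{diag}(I,M_1,\dots,M_m)$. Each of the four classes is preserved by products and by rescaling. In the variable $x/R$, Assumption 2.1 holds for $A=\mathbf A/\kappa$ and $Sz=\mathbf S(\kappa Rz)/(\kappa R)$. This substitution divides all residuals by $\kappa R$. The last assertion restates the setting of Section 2. ∎

The hard instances so far use an ability operator that is not surjective. For cutters, the difficulty persists when the mediator can address every point of the agent's space.

**Theorem 4.2** *Let $n\ge3$, $0<\eta,\varepsilon\le1/2$, $m=1$ and $A_1=I$. Let $T$ be the orthogonal projection onto a known hyperplane through the origin. Suppose that a protocol outputs $y$ with $|y-Ty|\le\varepsilon$ and $|y-S_1y|\le\varepsilon$, with probability at least $1/2$, on every instance of class $\mathrm{cut}$ that has a solution in $\mathbb B(0,1)$. Then its worst-case number of rounds is at least*
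$$\frac12\Big(\frac\eta{256\varepsilon}\Big)^{(n-2)/2}-1.$$

*Proof.* Write $y=(x,s,t)\in\mathbb R^{n-2}\times\mathbb R\times\mathbb R$, with the hyperplane given by $s=0$. Put $\delta=4\sqrt{\varepsilon/\eta}$, and fix $\tau>0$. Take $a$, $r_0$ and $M_q$ from Lemma 3.9, in dimension $n-2$.

For $|q|\le1/2$ and $t_*\in[0,1/2]$, let $y_*=(q,0,t_*)$ and $M=\operatorname{diag}(M_q,1)$. Define
$$y-S_1y=\begin{cases}(r_0(x),0),&|s|\le\varepsilon\text{ and }|x-q|\ge\delta,\\ \tau\operatorname{sgn}(t-t_*)e_n,&|s|>\varepsilon\text{ and }|t-t_*|\ge\tau,\\ y-y_*,&\text{otherwise.}\end{cases}$$
The only fixed point is $y_*$. The demiclosed principle holds as in Lemma 3.10.

The cutter inequality is immediate in the last two cases. In the first, put $w=|x-q|$, and note that $|1-\eta^2q\cdot x|\le2+\eta^2w^2$. By (3.4),
$$\langle y-S_1y,y-y_*\rangle_M-\|y-S_1y\|_M^2\ge a\big[(1-3\varepsilon\eta)\eta w^2-4\varepsilon\big]\ge0.$$

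Choose $q$ uniformly from $K\ge(4\delta)^{-(n-2)}$ points of $\mathbb B(0,1/2)$ at mutual distances at least $2\delta$. Independently, choose $t_*$ uniformly from $[0,1/2]$. Fix the random choices of an $N$-round protocol. Consider the ideal run in which it receives $(r_0(x),0)$ whenever $|s|\le\varepsilon$. Otherwise it receives $\tau e_n$ or $-\tau e_n$, according as $t\ge t_*$ or $t<t_*$.

This run does not depend on $q$, and it depends on $t_*$ only through at most $N$ signs. Its possible queries therefore form a fixed set of at most $2^{N+1}$ points. With probability at least $1-2^{N+3}\tau$, none of them has $|t-t_*|<\tau$. With probability at least $1-(N+1)/K$, every query of the ideal run and its output satisfy $|x-q|\ge\delta$.

When both events occur, the real and ideal runs agree. The output then has either $|s|>\varepsilon$ or $|y-S_1y|\ge2\varepsilon$, so it fails. Hence $1/2\le(N+1)/K+2^{N+3}\tau$. Letting $\tau\to0$ proves the theorem. ∎

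## 5 Conclusion

We have shown that the adjoints in (1.1) carry information that a mediator cannot, in general, recover cheaply from the agents' replies. For zero costs, our results differ from the closest earlier work in three ways.

1. Studies of adjoint mismatch, such as [3, 7], analyze particular algorithms run with an inexact adjoint. In [7], the error of the limit is bounded in terms of the mismatch, much as in the second part of Lemma 3.3. Theorem 3.13 concerns all protocols, and determines the cost of going below that error.
2. Dereziński, Epperly and Meyer [4] prove that an $n\times n$ linear system can require $n$ matrix-vector products when the transpose is unavailable. There, $n$ products reveal the whole matrix. Here, an adjoint with $n$ unknown parameters can cost exponentially many rounds.
3. Singer and Vondrák [12] prove exponential lower bounds for convex optimization with errors that may vary from point to point. In our model every reply is exact, and the only distortion is one fixed linear map.

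We have not determined the exact exponent for cutters when $d$ is fixed. For $d\ge n+1$, it lies between $n/2$ and $n$, and it approaches $n$ as $d$ grows. For metric projections we have proved only an upper bound, and we do not know whether it can be made polynomial in $n$.
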